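\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\Tail}{\mathrm{Tail}}
\newcommand{\Sep}{\mathrm{Sep}}

\begin{document}
\title{The Query Complexity of Multi-Item Auctions\\ When the Bids Come First}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller has $m$ items and $n$ players, whose item values are independent and lie in $[1,H]$. Chen, Li, Li and Lu showed that a constant approximation to the optimal revenue from additive or unit-demand players takes $\Theta(nm\log H)$ non-adaptive value and quantile queries to the prior. Their seller asks before the auction opens. We let him read the bids first, and show that the query complexity becomes
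\[
\Theta\big(m\cdot\min\{n,m\}+\log H\big)
\]
for every large enough constant approximation ratio. The upper bound is attained by a dominant-strategy mechanism and holds for all sub-additive valuations over independent items. The lower bound holds for Bayesian incentive-compatible mechanisms, for additive and for unit-demand players. Thus a truthful seller in a large market must examine $\Omega(m^2)$ distributions, although only $m$ player-item pairs can trade. For additive players we also determine the cost of asking less: with $Q\ge 2m\log H$ queries, the best ratio is logarithmic in $m\min\{n,m\}/Q$.

\medskip\noindent
{\bf Keywords:} mechanism design, query complexity, multi-item auctions, lookahead auctions
\end{abstract}

\section{Introduction}

A revenue-maximizing seller needs information about the players' value distributions, and that information may be costly. Chen, Li, Li and Lu \cite{CLLL} measure the cost in oracle queries. Player $i$'s value for item $j$ is drawn from a distribution $\cD_{ij}$ on $[1,H]$. A {\em value query} returns the probability that a given price is accepted, and a {\em quantile query} returns the price that is accepted with a given probability. They prove that $\Theta(nm\log H)$ non-adaptive queries are necessary and sufficient for a constant approximation with additive or unit-demand players. They also give a lower bound of $\Omega(nm\log H/\log(m\log H))$ for adaptive queries.

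In that model all queries precede the bids, so the seller studies every player, including the many who will turn out not to matter. If the oracle is a database, however, he can just as well consult it after the bids are in. With a single item this helps enormously. Ronen's lookahead auction \cite{Ronen} needs only the distribution of the highest bidder, so $O(\log H)$ queries give a constant approximation. With $m$ items, at most $m$ player-item pairs trade, and one may expect $O(m\log H)$ queries to suffice. We therefore ask: {\em how much of the prior must a multi-item seller examine once he has seen the bids?}

The guess $m\log H$ is wrong in both directions. The term $\log H$ is paid only once, for the entire auction. On the other hand, the seller must examine as many distributions as there are pairs of a potential winner and an item. The reason is incentives. The right price for a player depends on how many items he {\em might} have wanted, and he can conceal this by bidding low on some of them.

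\subsection{Main Results}

Throughout, $k=\min\{n,m\}$. Table~\ref{tab} summarizes the bounds for constant approximations.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & Before the bids \cite{CLLL} & \multicolumn{2}{c|}{After the bids (this paper)}\\
\cline{2-4}
Valuations & Bounded in $[1,H]$ & Bounded in $[1,H]$ & Bounded and regular\\
\hline
Additive, unit-demand & $\Theta(nm\log H)$ & $\Theta(km+\log H)$ & $\Theta(km)$\\
\hline
Sub-additive & $\Omega(nm\log H)$ & $\Theta(km+\log H)$ & $\Theta(km)$\\
\hline
\end{tabular}
\caption{Query complexity of a $c$-approximation to the optimal BIC revenue, for a large enough constant $c$. The bounds from \cite{CLLL} are for non-adaptive queries. Our lower bounds assume $H\ge m^2$.}
\label{tab}
\end{table}

Our main lower bound (Theorem~\ref{thm:lower}) says that a mechanism making $Q$ queries has approximation ratio $\Omega(\log(km/Q))$. It holds even if the distributions are regular, each query reveals an entire distribution $\cD_{ij}$, and the payments are computed with full knowledge of the prior. Theorem~\ref{thm:logH} supplies the term $\log H$.

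Theorems~\ref{thm:upper} and~\ref{thm:regular} give the matching upper bounds. Their approximation ratio is an absolute but very large constant, which we have not optimized. For additive players, Theorem~\ref{thm:trade} gives ratio $186+24\ln(1/p)$ with $pkm+m\log H$ queries, for every $p\in(0,1]$. Hence the logarithm in the lower bound is tight as well.

\subsection{Discussions}

\subparagraph*{Lookahead Auctions.}
Consulting the prior after the bids goes back to Ronen \cite{Ronen}, who used it for a single item with correlated values; see also \cite{DFK}. His auction essentially gives the case $m=1$ of our upper bound. We know of no earlier bounds on the number of such queries for several items.

\subparagraph*{Selling Separately.}
For additive players, selling the items separately loses a factor $\Theta(\log m)$ in the worst case \cite{HN,LY,BILW}. One lookahead auction per item achieves this ratio with $O(m\log H)$ queries. By Theorem~\ref{thm:lower}, when $n\ge m$, no mechanism with $m^{1.99}$ queries has an asymptotically better ratio.

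\subparagraph*{Simple Mechanisms.}
Our mechanisms use familiar parts. VCG with entry fees comes from \cite{Yao,CDW}, fees computed from one sample from \cite{GK,CD}, and item thresholds obtained by greedily matching a random set of players from \cite{KP}. Sub-additive players with a known prior are studied in \cite{RW,CZ,DKL,CCW}. Our bound on the optimal revenue uses the core-tail, discounting and concentration arguments of \cite{LY,RW,CZ}. We prove it in full because we need it for particular thresholds. What we claim as new are the query bounds.

\subsection{Other Related Works}

Hu, Huang, Shen and Wang \cite{HHSW} interpolate between samples and quantile queries for a single item, and count queries per player. Pricing queries, which reveal only whether a fresh buyer accepts a price, are studied in \cite{PSTW,JTWZ}. In these works learning ends before the auction begins. Local computation mechanisms \cite{HMV} limit access to the players' reports, whereas we limit access to the prior.

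\subsection{Future Directions}

We do not determine the query complexity for ratios close to $1$. We also do not know whether the logarithmic trade-off of Theorem~\ref{thm:trade} can be achieved for unit-demand players.

\section{Preliminaries}

\subsection{Bayesian Auctions}

Let $N$ be the set of $n$ players and $M$ the set of $m$ items. The values $v_{ij}\sim\cD_{ij}$ are independent and lie in $[1,H]$. Player $i$'s {\em type} $v_i=(v_{ij})_j$ determines his value $v_i(S)$ for each $S\subseteq M$ by a public rule. As in \cite{RW}, valuations are {\em sub-additive over independent items}: $v_i(\cdot)$ is monotone and sub-additive, $v_i(\emptyset)=0$, $v_i(\{j\})=v_{ij}$, and $v_i(S)$ depends only on $(v_{ij})_{j\in S}$. Additive valuations (sums) and unit-demand valuations (maxima) are examples.

A mechanism is {\em BIC} for $\cD$ if, when the others are truthful, every type in the support of each player maximizes its expected utility by reporting truthfully, and this utility is non-negative. $OPT$ is the supremum of the expected revenue of BIC mechanisms. We call a mechanism {\em DSIC} if, for every outcome of its coins, truth-telling is dominant and gives non-negative utility. All functions are assumed measurable, and $\log$ is to base $2$.

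\subsection{Query Complexity}

A value query $z$ to a distribution $D$ returns $q(z)=\Pr_{x\sim D}[x\ge z]$. A quantile query $u\in(0,1]$ returns $q^{-1}(u)=\max\{z:q(z)\ge u\}$. Thus
\begin{equation}\label{eq:inv}
q(z)\ge u\iff z\le q^{-1}(u),
\end{equation}
and a uniformly random quantile query returns a sample of $D$. We call $D$ {\em regular} if $u\,q^{-1}(u)$ is concave.

A {\em post-bid mechanism} knows $n,m,H$ and the valuation rules. It receives the bids, queries the $\cD_{ij}$ adaptively, and outputs an allocation and payments. It is BIC (or DSIC) if it has this property for every prior under consideration. It is a {\em $c$-approximation} if its revenue is at least $OPT/c$ for every such prior. Its {\em query complexity} is the supremum, over priors and bids, of the expected number of queries, the expectation being over its coins.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
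Let $H\ge m^2$, and let the players be all additive or all unit-demand. If a BIC post-bid mechanism with query complexity at most $Q$, where $Q\ge1$, is a $c$-approximation for regular priors, then $c=\Omega(\log(km/Q))$. Equivalently, $Q\ge km\cdot2^{-O(c)}$.
\end{theorem}

The theorem follows from the next lemma.

\begin{lemma}\label{lem:lower}
Let $L\ge32$ be an integer, $m\ge4^{L+1}$ and $H\ge m^2$. For additive or unit-demand players, every BIC post-bid mechanism with query complexity at most $2^{-15L}km$ earns at most $(768/L)\,OPT$ on some regular prior.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\lfloor\frac1{15}\log(km/Q)\rfloor$. If $L\ge32$, then $m^2\ge km\ge2^{15L}$, so the lemma applies and gives $L\le768c$. If $L<32$, the same inequality holds because $c\ge1$.
\end{proof}

In the hard instances each player cares about a hidden set of items, whose size has one of $L$ scales. By roughly halving his bids, he looks exactly like a player of the next smaller scale. The information rents created by these deviations cancel almost all of the welfare. Summing incentive constraints along such a chain is a discrete form of integration along rays \cite{Arm}.

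\begin{proof}[Proof of Lemma~\ref{lem:lower}]
For additive players let $\alpha=1$, $\lambda=L$ and $V(y,X)=\sum_{j\in X}y_j$. For unit-demand players let $\alpha=2$, $\lambda=1$ and $V(y,X)=\max_{j\in X}y_j$, with $V(y,\emptyset)=0$. Put
\[
K=4^L,\qquad k'=\min\{n,\lfloor m/(4K)\rfloor\}\ge2^{-3L}k .
\]

\subparagraph{The random prior.}
The first $k'$ players are {\em hard}, and all values of the other players equal $1$. Each hard player independently draws $Z_1,\dots,Z_m$, independent and uniform in $(0,m)$. For $s=1,\dots,L$ define
\[
S^s=\{j:Z_j<2^{\alpha s}\},\qquad
y^s_j=\min\{K,(2^sZ_j^{-1/\alpha}-1)^+\},\qquad v^s_j=1+my^s_j .
\]
Let $\cD^s$ be the product distribution whose $j$-th marginal is the law of $1+m\min\{K,U^{-1/\alpha}-1\}$ if $j\in S^s$, where $U$ is uniform in $(0,1)$, and is the point mass at $1$ otherwise. These marginals are regular and supported in $[1,H]$. Given $S^s$, the type $v^s$ has law $\cD^s$. Moreover, $v^r$ lies in the support of $\cD^s$ for all $r\le s$.

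Each hard player also independently draws a {\em level} $s$ with probability $\nu2^{-s}$, where $\nu=1/(1-2^{-L})$. His prior is $\cD^s$ and his type is $v^s$. His value for $X$ is $mV(y^s,X)+V(\mathbf 1,X)$. We call $V(\mathbf 1,X)$ the {\em base value}. The base values of all $n$ players sum to at most $m$ in any allocation.

We record three estimates. First, the expected number of items with $y^s_j\ge t$ is $(2^s/(1+t))^\alpha$ for $0<t\le K$. Integrating gives
\begin{equation}\label{eq:mean}
\E V(y^s,M)\le2\lambda2^s .
\end{equation}
Indeed, the left side is $2^s\ln(1+K)$ in the additive case, and at most $\int_0^\infty\min\{1,4^s/t^2\}\,dt$ in the unit-demand case. Second, $|S^s|$ is binomial with mean at most $K$, so
\begin{equation}\label{eq:second}
\E\big[V(y^s,M)^2\big]\le K^2\,\E\big[|S^s|^2\big]\le2K^4 .
\end{equation}
Third, let $\xi_s=K\cdot|\{j:y^s_j=K\}|$. We have $y^{r+1}_j\ge2y^r_j$ unless $y^{r+1}_j=K$. Hence, for every $X$,
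\begin{equation}\label{eq:double}
V(y^{r+1},X)\ge2V(y^r,X)-\xi_{r+1},
\qquad\text{and}\qquad
\E\xi_s\le2^{\alpha s}K^{1-\alpha}\le2^s\lambda/L .
\end{equation}

\subparagraph{A shaded bid is rarely detected.}
Fix a hard player $i$. For $r\le s$, let $X^{s,r}$ be the bundle he receives when his prior is $\cD^s$ and he bids $v^r$. All these runs share the mechanism's coins and the other players' priors and truthful bids. Let $w_r=\E V(y^r,X^{r,r})$. Let $Q_i$ be the expected number of queries to $i$'s distributions under the random prior and truthful bids. Conditioned on any one level of $i$, this expectation is at most $2^LQ_i$.

We have $X^{s,r}=X^{r,r}$ unless run $(r,r)$ queries $\cD_{ij}$ for some $j\in S^s\setminus S^r$. Given the entire input and the coins of that run, each $j\notin S^r$ lies in $S^s$ with probability $(2^{\alpha s}-2^{\alpha r})/(m-2^{\alpha r})\le K/m$. So the two bundles differ with probability at most $K2^LQ_i/m$. By \eqref{eq:second} and the Cauchy--Schwarz inequality,
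\begin{equation}\label{eq:couple}
\E V(y^r,X^{s,r})\ge w_r-\eta_i,\qquad\text{where }\eta_i=2^{6L}\sqrt{Q_i/m}.
\end{equation}

\subparagraph{The revenue of the mechanism.}
Let $u^{s,r}$ be the expected utility of type $v^r$ in run $(s,r)$. Under the prior $\cD^s$, type $v^{r+1}$ may report $v^r$. Averaging this constraint over $Z$ and the other players' priors, and using \eqref{eq:double} and \eqref{eq:couple}, we get for $r<s$
\[
u^{s,r+1}-u^{s,r}\ge m\,\E\big[V(y^{r+1},X^{s,r})-V(y^r,X^{s,r})\big]
\ge m\big(w_r-\eta_i-2^{r+1}\lambda/L\big).
\]
Also $u^{s,1}\ge0$. Let $P_s$ be $i$'s expected payment minus his expected base value at level $s$. Then
\[
\frac{P_s}{m}=w_s-\frac{u^{s,s}}{m}\le w_s-\sum_{r<s}w_r+(s-1)\eta_i+\frac{2^{s+1}\lambda}{L}.
\]
Multiply by $2^{-s}$ and sum over $s$. The coefficient of $w_r$ is $2^{-r}-\sum_{s=r+1}^L2^{-s}=2^{-L}$. By \eqref{eq:mean},
\[
\sum_{s=1}^L2^{-s}\frac{P_s}{m}\le2^{-L}\sum_{r=1}^Lw_r+\eta_i+2\lambda\le6\lambda+\eta_i .
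\]
Since $\sum_iQ_i\le2^{-15L}km\le2^{-12L}k'm$, we have $\sum_i\eta_i\le k'$. A player who is not hard pays at most his base value in expectation. Therefore the expected revenue is at most
\begin{equation}\label{eq:rev}
m+\nu m(6\lambda+1)k'\le8\nu\lambda mk' .
\end{equation}

\subparagraph{The optimal revenue.}
For a hard player $i$, let $F_i$ be the set of items outside the hidden sets of all other hard players. If $i$ has level $s$, offer him the bundle $F_i\cap S^s$ at price $m\lambda2^s/8$. These bundles are disjoint. Since $\E|M\setminus F_i|\le k'K\le m/4$, we have $|F_i|\ge m/2$ with probability at least $1/2$. Fix such an $F_i$ and a level $s\ge L/2\ge16$. We show that $i$ accepts with probability at least $1/3$.

A unit-demand player has an item $j\in F_i$ with $Z_j\le1$ with probability at least $1-e^{-1/2}>1/3$, and then $y^s_j\ge2^s-1$. For an additive player, $\sum_{j\in F_i}y^s_j\I_{Z_j\ge1}$ has mean at least $2^s(s\ln2-1)/2$ and variance at most $\int_1^\infty4^sz^{-2}dz=4^s$. By Cantelli's inequality, with probability at least $1/2$ it is at least $2^s(s\ln2-3)/2\ge s2^s/4\ge L2^s/8$.

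Summing over the hard players and the at least $L/2$ such levels gives $\E\,OPT\ge\nu\lambda mk'L/96$. Comparing with \eqref{eq:rev} proves the lemma.
\end{proof}

The proof uses only which distributions are queried, and it couples only the allocations. So it also applies when a query reveals a whole distribution and the payments may depend on the whole prior.

The next bound adapts the hidden spikes of \cite{CLLL}. A single spike no longer suffices, because the bid may point to it, so we use a sequence of spikes.

\begin{theorem}\label{thm:logH}
For every $c\ge1$ there is $C>0$ such that, for all large enough $H\ge m^2$, every BIC post-bid $c$-approximation for additive or unit-demand players has query complexity $Q\ge C\log H$.
\end{theorem}

\begin{proof}
Assume that $c$ is an integer, and let $R=4c$, $\rho=8c$ and $J=\lfloor R^{-2}\log_\rho(H/m)\rfloor$. All values other than $v_{11}$ equal $1$. Let $D^0$ be the distribution on $\{m\rho^t:t=0,\dots,R^2J\}$ with $q(m\rho^t)=\rho^{-t}$.

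For $s=1,\dots,R$, independently choose $t_s$ uniformly among the $J$ numbers $((s-1)J+w)R$ with $w\in\{0,\dots,J-1\}$. Obtain $D^s$ from $D^{s-1}$ by moving the mass of $m\rho^{t_s},\dots,m\rho^{t_s+s-1}$ to $z_s=m\rho^{t_s+s}$. Under $D^s$, the price $z_s$ earns $m\rho^s$, and every other support point earns at most $m\rho^{s-1}$.

Let $x_s(z)$ be the probability that player $1$ receives item $1$ when $\cD_{11}=D^s$ and he bids $z$, and put $x_1(z_0)=0$. His value for $X$ is $z\I_{1\in X}$ plus a term that is independent of $z$ and at most $|X|$. By the single-parameter payment identity \cite{Mye}, $x_s$ is monotone on the support, and the total revenue is at most
\[
m+m\rho^{s-1}+m\rho^s\big(x_s(z_s)-x_s(z_{s-1})\big).
\]
As $OPT\ge m\rho^s$, we get $x_s(z_s)-x_s(z_{s-1})\ge1/c-2/\rho=3/(4c)$.

The distributions $D^{s-1}$ and $D^s$ give different answers only to values in $(m\rho^{t_s},m\rho^{t_s+R}]$ and quantiles in $(\rho^{-t_s-R},\rho^{-t_s}]$. These ranges are disjoint for different choices of $t_s$. For $s\ge2$, the run with prior $D^{s-1}$ and bid $z_{s-1}$ is independent of $t_s$. Hence $\E x_s(z_{s-1})\ge\E x_{s-1}(z_{s-1})-Q/J$. Summing over $s$ gives $1\ge\E x_R(z_R)\ge3-RQ/J$, that is, $Q\ge J/(2c)$. Finally, $H/m\ge\sqrt H$.
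\end{proof}

\section{The Query Complexity for Bounded Distributions}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For valuations that are sub-additive over independent items, there is a DSIC post-bid mechanism with query complexity $O(km+\log H)$ and revenue $\Omega(OPT)$. Both hidden constants are absolute.
\end{theorem}

The mechanism chooses at random among VCG, VCG with entry fees, and a sequential posted-price mechanism. The third is the delicate one. It must decide truthfully whom to examine, and it must find each examined player's favorite item while computing only $O(1)$ of his prices.

\subsection{The Pricing Algorithm}

We call a pair $e=(i,j)$ an {\em edge}. To break ties, the seller attaches an independent uniform label in $[0,1]$ to each value. The resulting pair is the {\em key} $\kappa_e$. Keys are ordered lexicographically, $|\kappa|$ denotes the value in the key $\kappa$, and $\bot=(0,0)$ is below all other keys. Given a threshold key $\theta$, the edge $e$ is {\em active} if $\kappa_e>\theta$. Algorithm~\ref{alg:price} defines a random price for it.

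\begin{algorithm}[htbp]
\caption{The Pricing Algorithm $\cA_P$}\label{alg:price}
\begin{algorithmic}[1]
\REQUIRE An edge $e$ and a threshold key $\theta$. All queries go to $\cD_e$.
\STATE Let $\ell=\lceil\log m\rceil$, $z=\max\{1,|\theta|\}$ and $a=q(2z)$. If $a>0$, let $z'=q^{-1}(2^{-\ell}a)$.
\STATE Choose one of the following three prices uniformly at random. An undefined price is $+\infty$.

{\em Floor price:} $z$.

{\em Shallow price:} $q^{-1}(u)$, where $u\in\{a,a/2,\dots,2^{-\ell}a\}$ maximizes $u\,q^{-1}(u)$.

{\em Deep price:} the $P\in\{2z',4z',\dots\}\cap[1,H]$ that maximizes $Pq(P)$.
\ENSURE The chosen price $P_e$.
\end{algorithmic}
\end{algorithm}

Every price is at least $z$. We call the edge {\em deep} if $a>0$ and $v_e\ge2z'$. Two queries decide whether it is deep, and only a deep edge can afford the deep price. The shallow price costs $\ell+1$ further queries, and the deep price at most $\log H$.

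\begin{lemma}\label{lem:price}
Fix $\theta$ and let $v_e\sim\cD_e$. A deep edge is active, and $\Pr[e\text{ deep}]\le\Pr[e\text{ active}]/m$. Moreover,
\[
\E\big[P_e\,\I_{e\text{ active},\,v_e\ge P_e}\big]\ge\tfrac16\sup_t\,t\Pr[e\text{ active},\,v_e\ge t].
\]
\end{lemma}

\begin{proof}
An edge with $v_e\ge2z$ is active, so $a\le\Pr[e\text{ active}]$. If $a>0$, then \eqref{eq:inv} gives $z'\ge2z$ and $q(2z')<2^{-\ell}a$. This proves the first sentence.

For the second, we show that for each $t$ one of the three prices earns at least $\frac12t\Pr[e\text{ active},v_e\ge t]$. If $t\le2z$, the floor price does. Now let $t>2z$ and $q(t)>0$, so that $0<q(t)\le a$. The shallow and deep prices are at least $2z$, so activity does not restrict their sales.
\begin{itemize}
\item If $q(t)\ge2^{-\ell}a$, some candidate $u$ lies in $(q(t)/2,q(t)]$, and $u\,q^{-1}(u)\ge tq(t)/2$.
\item If $q(t)<2^{-\ell}a$ and $t<2z'$, the candidate $u=2^{-\ell}a$ has $uz'\ge tq(t)/2$.
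\item If $t\ge2z'$, some deep candidate lies in $(t/2,t]$.\qedhere
\end{itemize}
\end{proof}

\subsection{Entry Fees}

Let $W_{-i}(S)$ be the optimal welfare of the players other than $i$ from the items in $S$. The VCG price of $S$ for player $i$ is $\pi_i(S)=W_{-i}(M)-W_{-i}(M\setminus S)$. It is monotone in $S$ and depends only on $v_{-i}$. Let $(X_i)_i$ be a welfare-maximizing allocation of all the items, and let $W$ be its welfare. Then $X_i$ attains
\[
u_i(v_i)=\max_S\{v_i(S)-\pi_i(S)\}.
\]
Let $\mu_i=\mu_i(v_{-i})$ be a median of $u_i(v_i)$ given $v_{-i}$, and define
\[
\Pay=\E\sum_i\pi_i(X_i),\qquad \Med=\E\sum_i\mu_i .
\]
VCG earns $\Pay$ with no queries.

Mechanism $\cM_{F}$ draws, for each player with $X_i\ne\emptyset$, a {\em shadow type} $v'_i\sim\cD_i$ using $m$ quantile queries. If $u_i(v_i)\ge u_i(v'_i)$, the player receives $X_i$ and pays $\pi_i(X_i)+u_i(v'_i)$. Otherwise he receives and pays nothing.

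\begin{lemma}\label{lem:fee}
$\cM_F$ is DSIC, makes at most $km$ queries, and earns at least $\Med/8$.
\end{lemma}

\begin{proof}
At most $k$ bundles are non-empty. A player with $X_i=\emptyset$ has $u_i(v_i)=0$ and would refuse any positive fee. So the outcome is the same as if every player faced the prices $\pi_i$ and the fee $u_i(v_i')$, neither of which depends on his bid. Given $v_{-i}$, both $u_i(v_i)$ and $u_i(v'_i)$ are at least $\mu_i$ with probability at least $1/4$. By symmetry, $u_i(v_i)\ge u_i(v'_i)\ge\mu_i$ with probability at least $1/8$.
\end{proof}

\subsection{Sequential Posted Prices}

Let $\gamma=2^{-10}$. Each player independently joins a set $A$ with probability $1/2$, a disjoint set $B$ with probability $\gamma$, and neither set otherwise. The {\em greedy matching} of a set $G$ of players scans the edges of $G\times M$ in decreasing order of key, and takes an edge whenever both its ends are free. Let $c_j(G)$ be the key of the edge matched to item $j$, or $\bot$ if there is none.

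The following definitions apply to every player $i$, and do not depend on which set he joins.
\begin{itemize}
\item An edge $(i,j)$ is {\em eligible} if $\kappa_{ij}>c_j(A\setminus\{i\})$. Let $\sigma_i$ be the largest key of an eligible edge of $i$, or $\bot$ if there is none. If that edge is $(i,j)$, we say that $i$ {\em proposes} to $j$.
\item Let $\tau_i$ be defined like $\sigma_i$, but from an independent shadow type $v_i'\sim\cD_i$ with fresh labels.
\item The threshold of the edge $(i,j)$ is $\theta_{ij}=\max\{c_j(A\setminus\{i\}),\tau_i\}$. The terms active and deep refer to this threshold.
\end{itemize}
A player who does not propose has no active edge, and the seller can see this without any query.

\begin{algorithm}[htbp]
\floatname{algorithm}{Mechanism}
\caption{The Sequential Mechanism $\cM_S$}
\begin{algorithmic}[1]
\STATE Draw $A$, $B$ and the labels. Visit the players of $B$ in a fixed order, skipping those who do not propose. Perform the remaining steps for each visited player $i$.
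\STATE Draw $v_i'$ with $m$ queries. Find the active edges of $i$, and determine which of them are deep.
\STATE Let $P_{ij}$ be the price of $\cA_P$ for the threshold $\theta_{ij}$, except that deep prices are replaced by $+\infty$ if an earlier player of $B$ has a deep edge. Toss the coins of $\cA_P$, but do not compute the prices yet.
\STATE Scan the active edges from $i$ to unsold items in non-increasing order of bid minus floor price. Stop after the first edge whose coin selects the floor price. Compute the price of each scanned edge, but discard the edge instead if its coin selects the deep price and it is not deep.
\STATE Among the priced edges, take one maximizing $v_{ij}-P_{ij}$. If this is non-negative, sell $j$ to $i$ at $P_{ij}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:count}
For all bids, $\sum_i\Pr[i\text{ proposes}]\le2k$. When $v\sim\cD$, we have $\sum_i\Pr[(i,j)\text{ active}]\le2$ for each $j$, and $\sum_e\Pr[e\text{ deep}]\le2$.
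\end{lemma}

\begin{proof}
The greedy runs on $A\setminus\{i\}$ and $A\cup\{i\}$ agree until $i$ is matched. Hence $i$ is matched to $j$ in the latter exactly when he proposes to $j$. His proposal is independent of the event $i\in A$, so
\[
\Pr[i\text{ proposes to }j]=2\Pr[(i,j)\text{ is in the greedy matching of }A].
\]
These probabilities sum to at most $2$ for each item and to at most $2k$ in total.

Now let $v\sim\cD$. Condition on the keys $c_{j'}(A\setminus\{i\})$ for all $j'$, and on an eligible key $\kappa_{ij}$. Player $i$ proposes to $j$ if none of his other $m-1$ keys is eligible and above $\kappa_{ij}$. The edge is active only if the same holds for his shadow keys, which have the same law. So $\Pr[(i,j)\text{ active}]\le\Pr[i\text{ proposes to }j]$. The bound for deep edges follows from Lemma~\ref{lem:price}.
\end{proof}

\begin{lemma}\label{lem:seq}
$\cM_S$ is DSIC and has query complexity $O(km+\log H)$.
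\end{lemma}

\begin{proof}
Players outside $B$ receive nothing. For $i\in B$, neither the unsold items nor the prices $P_{ij}$, computed or not, depend on his bid. An inactive edge gives him non-positive utility, and a discarded edge gives negative utility. An unscanned active edge gives at most its bid minus its floor price, which is at most the utility from the last scanned edge. So he receives a best option from a menu that he cannot influence.

Fix any bids. In expectation at most $2k$ players are visited, and Step 2 costs at most $3m$ queries for each. Whatever happened before a scan, the expected number of edges scanned before the first floor price is at most $2$. Shallow prices therefore cost $O(1+\log m)$ expected queries per visited player. Deep prices are computed only for the first player of $B$ who has a deep edge, so they cost at most $2\log H$ expected queries in total.
\end{proof}

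To analyze the revenue, let $v\sim\cD$ and $\delta=2^{-8}$. The random keys $\sigma_i$ and $c_j(A)$ have no atom other than $\bot$. So there are fixed keys $T_i$ and $C_j$ such that
\begin{equation}\label{eq:thr}
\Pr[\sigma_i>T_i]\le\tfrac34,\qquad\Pr[c_j(A)>C_j]\le\delta,
\end{equation}
where each inequality is an equality unless its fixed key is $\bot$. The seller does not need to know these keys. Conditioning on $i\notin A$ gives
\begin{equation}\label{eq:thr2}
\Pr[c_j(A\setminus\{i\})>C_j]\le2\delta .
\end{equation}
Call $e=(i,j)$ {\em high} if $\kappa_e>\max\{T_i,C_j\}$. Edges are high independently. Define
\[
h_e=\Pr[e\text{ high}],\qquad r_e=\sup_t\,t\Pr[e\text{ high},\,v_e\ge t],\qquad\Tail=\sum_er_e .
\]

\begin{lemma}\label{lem:tail}
$\cM_S$ earns at least $2^{-19}\,\Tail$.
\end{lemma}

\begin{proof}
Fix $e=(i,j)$ and condition on $i\in B$. Consider the events
\begin{enumerate}
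\item[(a)] $\tau_i\le T_i$, and no edge of $i$ other than $e$ is active;
\item[(b)] $c_j(A)\le C_j$;
\item[(c)] no other player of $B$ has an active edge to $j$;
\item[(d)] no other player of $B$ has a deep edge.
\end{enumerate}
Given $(c_{j'}(A))_{j'}$, the keys $\sigma_i$ and $\tau_i$ are independent and identically distributed. Event (a) holds whenever $\sigma_i\le\tau_i\le T_i$. By symmetry, Jensen's inequality and \eqref{eq:thr}, this has probability at least $\frac12(\frac14)^2=\frac1{32}$. Event (b) fails with probability at most $2\delta$. Events (c) and (d) depend on $i$'s set only through whether $i\in A$. So by Lemma~\ref{lem:count} each fails with conditional probability at most $4\gamma$. All four events thus hold with probability at least $\frac1{32}-2\delta-8\gamma=\frac1{64}$.

These events and $\theta_e$ are jointly independent of $\kappa_e$ and of the coin of $e$. When they hold, $i$ buys $j$ at the price given by $\cA_P$ whenever $e$ is active and $v_e\ge P_e$. Also $\theta_e\le\max\{T_i,C_j\}$, so $e$ is active if it is high. By Lemma~\ref{lem:price}, the edge $e$ contributes at least $\gamma\cdot\frac1{64}\cdot\frac16r_e\ge2^{-19}r_e$ to the expected revenue.
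\end{proof}

\subsection{Bounding the Optimal Revenue}

\begin{lemma}\label{lem:opt}
$OPT\le2^{17}\,\Pay+2^{15}\,\Med+2^{13}\,\Tail$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run VCG, $\cM_F$ and $\cM_S$ with probability $1/3$ each. Lemmas~\ref{lem:fee} and~\ref{lem:seq} give truthfulness and the query bound. By Lemmas~\ref{lem:fee}, \ref{lem:tail} and~\ref{lem:opt}, the revenue is at least $2^{-34}OPT$.
\end{proof}

Let $W^{\rm low}$ be the optimal welfare when no player $i$ may receive an item $j$ with $(i,j)$ high. Let $Y=\sum_{e\text{ high}}v_e$. The following claims are proved in Appendix~\ref{app}.

\begin{claim}\label{c:opt}
$OPT\le2\,\E W^{\rm low}+8\,\Tail$.
\end{claim}
\begin{claim}\label{c:low}
$\E W^{\rm low}\le10\,\E[W-Y]+30\,\Tail$.
\end{claim}
\begin{claim}\label{c:conc}
$\E[W-Y]\le2\,\Pay+2\,\Med+2\sum_i|T_i|+\sum_j|C_j|$.
\end{claim}
\begin{claim}\label{c:thr}
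$\sum_i|T_i|\le16\,\Pay+4\,\Med$ and $\sum_j|C_j|\le256\big(\Tail+\sum_i|T_i|\big)$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Substituting each claim into the preceding one gives
\[
OPT\le82600\,\Pay+20680\,\Med+5188\,\Tail.\qedhere
\]
\end{proof}

\section{Regular Distributions}

For regular priors the term $\log H$ disappears, and Theorem~\ref{thm:lower} alone gives the matching lower bound.

\begin{theorem}\label{thm:regular}
For regular priors and valuations that are sub-additive over independent items, there is a DSIC post-bid mechanism with query complexity $O(km)$ and revenue $\Omega(OPT)$.
\end{theorem}

\begin{proof}
In $\cM_S$, replace $\cA_P$ by the price $P_e=\max\{z,q^{-1}(1/2)\}$, and compute it for every active edge of a visited player. This costs $O(km)$ expected queries and preserves truthfulness. It remains to check the revenue inequality of Lemma~\ref{lem:price}.

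Let $R(u)=u\,q^{-1}(u)$ and $b=\Pr[e\text{ active}]$, and assume $b>0$. By \eqref{eq:inv}, the supremum in that lemma is at most $\sup_{u\le b}R(u)$. Concavity and non-negativity of $R$ give $R(\min\{b,\frac12\})\ge\frac12\sup_{u\le b}R(u)$. So it suffices to earn $R(\min\{b,\frac12\})$.

Note that $q(z)\ge b$. If $b>\frac12$, then $P_e=q^{-1}(\frac12)$. The events that $e$ is active and that $v_e\ge P_e$ are nested, so the sale probability is at least $\frac12$. If $b\le\frac12$, then $q^{-1}(b)\ge z\ge q^{-1}(u)$ for all $u>b$. By continuity of $R$ on $(0,1)$, we get $q^{-1}(b)=z=P_e$, and the revenue is $R(b)$.
\end{proof}

\section{Additive Auctions with Fewer Queries}

\begin{theorem}\label{thm:trade}
For $n\ge2$ additive players and any $p\in(0,1]$, there is a DSIC post-bid mechanism with query complexity at most $pkm+m\log H$ and approximation ratio $186+24\ln(1/p)$. It makes all its queries in one batch.
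\end{theorem}

\begin{proof}
We use the theorem of Cai, Devanur and Weinberg \cite{CDW} that, for additive players with independent values, $OPT\le6\,\mathrm{SRev}+2\,\mathrm{BVCG}$. Here $\mathrm{SRev}$ is the revenue of one Myerson auction per item, and $\mathrm{BVCG}$ is the best revenue of VCG with entry fees that depend on the other players' bids.

Let $\beta_{ij}=\max_{i'\ne i}v_{i'j}$ and $w_{ij}=(v_{ij}-\beta_{ij})^+$, so that $u_i=\sum_jw_{ij}$. Define
\[
\rho_{ij}=\sup_x\,x\Pr[w_{ij}\ge x\mid v_{-i}],\qquad\rho_i=\sum_j\rho_{ij},\qquad\Sep=\E\sum_i\rho_i .
\]
The winner of a Myerson auction pays a threshold $t=\min\{t,\beta_{ij}\}+(t-\beta_{ij})^+$, and the first term is at most the second-highest value. Hence $\mathrm{SRev}\le\Pay+\Sep$.

Next fix $v_{-i}$. An entry fee $x\le2\mu_i$ collects at most $\mu_i$ in expectation. For $x>2\mu_i$, let $Z=\sum_j\min\{w_{ij},x\}$ and let $Z'$ be an independent copy. The variance of $Z$ is at most $\sum_j\int_0^x2t\Pr[w_{ij}\ge t]\,dt\le2x\rho_i$. By symmetry and Chebyshev's inequality,
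\[
\tfrac12\Pr[u_i\ge x]\le\Pr[Z\ge x,\ Z'\le\mu_i]\le\Pr[Z-Z'\ge x/2]\le8\rho_i/x .
\]
Thus $\mathrm{BVCG}\le\Pay+\Med+16\,\Sep$, and
\begin{equation}\label{eq:add}
OPT\le8\,\Pay+38\,\Sep+2\,\Med .
\end{equation}

\subparagraph{Item prices.}
Offer each item $j$ to its strictly highest bidder $i$, if there is one. Use the price $P\in\{2\beta_{ij},4\beta_{ij},\dots\}\cap[1,H]$ that maximizes $Pq_{ij}(P)$, and make no offer if this set is empty. This is DSIC and uses at most $m\log H$ queries. Let $R_1$ be its revenue. For $0<x<\beta_{ij}$ we have $x\Pr[w_{ij}\ge x]\le\beta_{ij}\Pr[v_{ij}>\beta_{ij}]$, and the expectations of these terms sum to at most $\Pay$. For $x\ge\beta_{ij}$, rounding the price $\beta_{ij}+x$ down to the grid loses a factor of at most $2$. So $\Sep\le\Pay+2R_1$.

\subparagraph{Sparse entry fees.}
Modify $\cM_F$ as follows. Draw uniform quantiles $U_1,\dots,U_m$, query only those with $U_j\le p$, and charge the fee
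\[
f=\sum_{j:U_j\le p}\big(q_{ij}^{-1}(U_j)-\beta_{ij}\big)^+ .
\]
This is DSIC and uses at most $pkm$ expected queries. Let $R_2$ be its revenue and $\Lambda=\ln(1/p)$.

Given $v_{-i}$, the sum over all $j$ has the law of $u_i$. The omitted terms have mean at most $\sum_j\int_p^1(\rho_{ij}/u)\,du=\Lambda\rho_i$. By Markov's inequality, $f\ge\mu_i-4\Lambda\rho_i$ with probability at least $1/4$. The true utility $u_i$ stochastically dominates an independent copy of $f$, so $u_i\ge f\ge\mu_i-4\Lambda\rho_i$ with probability at least $1/32$. Hence $\Med\le32R_2+4\Lambda\,\Sep$.

Substituting into \eqref{eq:add} gives
\[
OPT\le(46+8\Lambda)\,\Pay+(76+16\Lambda)R_1+64R_2 .
\]
Run VCG and the two mechanisms above with probabilities proportional to these coefficients.
\end{proof}

Taking $p=Q/(2km)$ and applying Theorem~\ref{thm:lower} gives the following.

\begin{corollary}
For $n\ge2$ additive players, $m\ge2$, $H\ge m^2$ and $2m\log H\le Q\le km$, the best approximation ratio of a post-bid mechanism with query complexity $Q$ is $\Theta(1+\log(km/Q))$. This holds for both DSIC and BIC mechanisms.
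\end{corollary}

\appendix
\section{Missing Proofs for Section~\ref{sec:upper}}\label{app}

Two distinct edges are {\em adjacent} if they share a player or an item. A high edge is {\em dominated} if an adjacent high edge has a larger key. Let $\Delta$ be the expected total value of the dominated edges.

\begin{claim}\label{c:load}
Each player has no high edge with probability at least $1/5$. For each item $j$, $\sum_ih_{ij}\le1/2$. Finally, $\Delta\le3\,\Tail$.
\end{claim}

\begin{proof}
Condition on keys of player $i$ that include a high edge. By \eqref{eq:thr2}, this edge is eligible with probability at least $1-2\delta$, and then $\sigma_i>T_i$. So $i$ has a high edge with probability at most $\frac34/(1-2\delta)<\frac45$. By independence, $\sum_jh_{ij}\le\ln5<2$.

Fix $j$. Suppose that $i\in A$, the edge $(i,j)$ is high, $c_j(A\setminus\{i\})\le C_j$, and no other eligible edge of $i$ has a key above $T_i$. Then the greedy matching of $A$ contains $(i,j)$, and $c_j(A)>C_j$. The last of the four conditions follows from $\sigma_i\le T_i$, and the last two are independent of the first two. So the event has probability at least $\frac12h_{ij}(\frac14-2\delta)$. These events are disjoint for different $i$. Hence $\sum_ih_{ij}\le2\delta/(\frac14-2\delta)<\frac12$.

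For adjacent edges $e$ and $f$, conditioning on $\kappa_e$ gives $\E[v_e\I_{e,f\text{ high},\,\kappa_f>\kappa_e}]\le h_er_f$. For each $f$, the sum of $h_e$ over the adjacent edges is less than $3$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:opt}]
Fix a BIC mechanism, an edge $e=(i,j)$, and the keys of $i$'s other edges. When $v_e=z$, let $x(z)$ be the probability that $i$ receives $j$, let $p(z)$ be his expected payment, and let $d(z)$ be his expected value for his bundle with $j$ removed. Let $\mathcal K$ be the closure of the set consisting of $(0,0)$ and the pairs $(x(z),p(z))$ for $z$ in the support. It is compact, since the payments of two types differ by at most $mH$. By BIC, sub-additivity and monotonicity,
\[
zx(z)+d(z)-p(z)\ge zx'-p'\qquad\text{for all }(x',p')\in\mathcal K .
\]
Let $(\hat x(z),\hat p(z))$ maximize $zx'-p'/2$ over $\mathcal K$. Apply the displayed inequality to this pair and add $z\hat x(z)-\hat p(z)/2\ge zx(z)-p(z)/2$. This yields $p(z)\le\hat p(z)+2d(z)$.

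Let $E$ be the event that $e$ is high and has the largest key among $i$'s high edges. The pair $(\hat x,\hat p/2)$ is a truthful, individually rational single-item mechanism. So it earns no more than the best posted price for the law of $v_e$ given $E$ \cite{Mye}. Hence $\E[\hat p(v_e)\I_E]\le2r_e$.

On $E$, $d$ is at most $i$'s expected value for the non-high part of his bundle, plus the values of his other high edges, all of which are dominated. If $i$ has no high edge, his expected payment is at most his expected value. The non-high parts of the bundles form an allocation of welfare at most $W^{\rm low}$. Summing, the revenue is at most $2\,\Tail+2\,\E W^{\rm low}+2\Delta$. Now apply Claim~\ref{c:load}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:low}]
Generate the keys in two stages. First draw each key conditioned on not being high, and call the resulting values $v^\circ$. Then, independently with probability $h_e$, redraw the key of $e$ conditioned on being high. Let $(X_i^\circ)_i$ be optimal for $v^\circ$, with welfare $W^\circ$. The value of a bundle depends only on its own items, so $W^{\rm low}\le W^\circ$.

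The undominated high edges form a matching. Allocate along it. In addition, give each player $i$ with no high edge those items of $X_i^\circ$ that have no high edge. This allocation is feasible.

Given $v^\circ$, player $i$ has no high edge with probability at least $1/5$. In that case each item of $X_i^\circ$ is kept independently with probability at least $1/2$. A uniformly random subset of $X_i^\circ$ has the same law as its complement, so by sub-additivity its expected value is at least half that of $X_i^\circ$. By monotonicity, the same holds for the kept items. Thus $\E W\ge\E Y-\Delta+\frac1{10}\E W^\circ$, and Claim~\ref{c:load} finishes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:conc}]
We use Talagrand's two-point inequality \cite[Theorem~3.1.1]{Tal}. Let $G$ be an event in a product probability space, and let $d(x)$ be the minimum over $a,b\in G$ of $|\{j:x_j\notin\{a_j,b_j\}\}|$. Then $\E\,2^{d(x)}\le\Pr[G]^{-2}$.

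Fix $v_{-i}$, and let $G$ be the set of types $a$ with $u_i(a)\le\mu_i$. Then $\Pr[G]\ge1/2$, so $\E\,d(v_i)\le2$. Choose $a,b\in G$ attaining $d(v_i)$. Split $X_i$ into a part $S_a$ on which $v_i$ agrees with $a$, a part $S_b$ on which it agrees with $b$, and at most $d(v_i)$ remaining items. We have
\[
v_i(S_a)=a(S_a)\le\mu_i+\pi_i(S_a)\le\mu_i+\pi_i(X_i),
\]
and likewise for $S_b$. For each remaining item $j$, either $(i,j)$ is high or $v_{ij}\le|T_i|+|C_j|$. Sum over the players, using sub-additivity and the disjointness of the bundles:
\[
W\le\sum_i\big(2\mu_i+2\pi_i(X_i)+d(v_i)|T_i|\big)+\sum_j|C_j|+Y .
\]
Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:thr}]
For each player $i$ in the greedy matching of $A$, let $j(i)$ be his item and $g_i=(v_{i,j(i)}-v_i(X_i))^+$. If $j(i)\in X_i$, then $g_i=0$. If a player $i'$ is removed, every other player $i$ with $j(i)\in X_{i'}$ can be given $j(i)$ in addition to $X_i$. So $\pi_{i'}(X_{i'})$ is at least the sum of their $g_i$. All items are allocated, and hence $\sum_ig_i\le\sum_i\pi_i(X_i)$.

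If $i\in A$ and $\sigma_i>T_i$, then $i$ is matched and $|T_i|\le v_{i,j(i)}\le u_i+\pi_i(X_i)+g_i$. Therefore
\[
\sum_{i\in A}|T_i|\,\I_{\sigma_i>T_i}\le\sum_{i\in A}\min\{u_i,|T_i|\}+2\sum_i\pi_i(X_i).
\]
By \eqref{eq:thr}, the left side has mean $\frac38\sum_i|T_i|$. The set $A$ is independent of $v$, and $\E\min\{u_i,|T_i|\}\le\E\mu_i+|T_i|/2$. So the right side has mean at most $\frac12\Med+\frac14\sum_i|T_i|+2\,\Pay$. This gives the first inequality.

For the second, suppose $c_j(A)>C_j$, and let $(i,j)$ be the matched edge. Either this edge is high, or $|C_j|\le|T_i|$. Each player is matched at most once, and $|C_j|h_{ij}\le r_{ij}$. By \eqref{eq:thr},
\[
\delta\sum_j|C_j|=\E\sum_j|C_j|\,\I_{c_j(A)>C_j}\le\Tail+\sum_i|T_i| .\qedhere
\]
\end{proof}

\end{document}
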